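# WHEN DOES KERNEL SMOOTHING PRESERVE A COPULA?

Claude

*Autonomous unpublished manuscript*

Key words and phrases: multivariate copula, kernel estimators, monotone correlation, characterization of the normal distribution.

## ABSTRACT

Let $X$ and $Z$ be independent random vectors whose marginals are continuous and have intervals as supports. We will show that if $X$, $Z$ and $X+Z$ have the same copula, and this copula is tail independent, then both vectors split into independent blocks, each of which is a single coordinate or is normal. No moments or densities are assumed. Light-tailed marginals may replace tail independence, provided that no two coordinates are perfectly dependent. Under either condition, we find all distributions and kernels for which the kernel estimator of a copula is consistent for every sequence of bandwidths. We also construct tail dependent counterexamples with Pareto marginals of any index.

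## 1. INTRODUCTION

Fix an integer $p\ge2$ and consider independent random vectors $X$ and $Z$ in $R^p$, with distribution functions $H$ and $K$ and continuous marginals $F_k$ and $G_k$. The marginals of $X+Z$ are $L_k=F_k*G_k$. Write $C_Y$ for the copula of a vector $Y$, and put $C=C_X$. Let $\hat H_n$ be the empirical distribution of a random sample from $H$, let $K_n(x)=K(x/h_n)$ with $h_n>0$, and let $\tilde C_n$ be the copula of $\hat H_n*K_n$. By Theorem 3.1 of Carriere (1994), $\tilde C_n\Rightarrow C$ almost everywhere (a.e.) if $h_n\to0$, where $\Rightarrow$ denotes weak convergence.

The bandwidth has to vanish if $H$ is to be estimated. A copula, however, ignores any distortion of the marginals. We therefore ask when $\tilde C_n$ is consistent whatever the bandwidths are. We will see that this requires
$$C_X=C_Z=C_{X+Z}.\tag{1.1}$$
Our main result, Theorem 4.1, solves (1.1) under the conditions given in the abstract.

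The closest earlier work is that of Coblenz, Grothe, Herrmann and Hofert (2022). For elliptical distributions and elliptical kernels, they describe how smoothing distorts the copula and identify special classes in which it does not. We prove necessary conditions as well, and assume no elliptical or parametric form. Equation (1.1) also recalls the theorem of Pólya (1923): a variable $Y$ with finite variance is normal if the sum of two independent copies is distributed as $\sqrt2\,Y$. That theorem and its extensions (see Bagyan and Richards, 2026) concern the whole distribution of a sum. Here nothing is assumed about the form of the marginals of the sum, so the hypothesis cannot be iterated to reach the central limit theorem.

Call a univariate distribution function $F$ *regular* if it is continuous and is strictly increasing on $J(F)=\{x:0<F(x)<1\}$. **Except in Example 5.2, all $F_k$ and $G_k$ are assumed regular.** Then $L_k$ is regular and $J(L_k)=J(F_k)+J(G_k)$. Put
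$$U_k=F_k(X_k),\qquad V_k=G_k(Z_k),\qquad W_k=L_k(X_k+Z_k)=m_k(U_k,V_k),$$
where $m_k(u,v)=L_k(F_k^{-1}(u)+G_k^{-1}(v))$.

A copula is *tail independent* if each of its bivariate marginals gives mass $o(t)$, as $t\to0$, to each of the four corner squares of side $t$. Two variables are *perfectly dependent* if their copula is $\mathrm{Min}(s,t)$ or $\mathrm{Max}(s+t-1,0)$. A regular $F$ has *light tails* if, for every $c>0$,
$$\limsup_{F(x)\downarrow0}\frac{F(x-c)}{F(x)}<1\quad\text{and}\quad\limsup_{F(x)\uparrow1}\frac{1-F(x+c)}{1-F(x)}<1.$$
A bounded support or a log-concave density is sufficient. If $F$ has light tails and $F(x_0-c)<1$, then continuity and compactness give $q<1$ such that
$$F(x-c)\le qF(x)\quad\forall\,x\le x_0.\tag{1.2}$$

Our first lemma, which is standard, removes the sample from the problem.

**Lemma 1.1.** For any bandwidths, $\sup|\tilde C_n-C_{X+h_nZ}|\to0$ a.e. The map $h\mapsto C_{X+hZ}$ is continuous on $[0,\infty]$ in the supremum norm, if its value at $\infty$ is taken to be $C_Z$.

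Proof: Let $H'$ and $H''$ have continuous marginals and copulas $C'$ and $C''$. Copulas are 1-Lipschitz in each argument, so
$$\sup|C'-C''|\le(p+1)\sup|H'-H''|.\tag{1.3}$$
Convolution with $K_n$ does not increase the supremum distance, and the first claim follows from the Glivenko–Cantelli theorem. For the second, use (1.3), the identity $C_{X+hZ}=C_{X/h+Z}$, and the fact that weak convergence to a distribution function with continuous marginals is uniform. ■

## 2. THE COPULA PRESERVED BY A KERNEL

Define $T_k(t,z)=F_k(L_k^{-1}(t)-z)$ for $0<t<1$, with $T_k(0,z)=0$ and $T_k(1,z)=1$. Let $T(u,z)$ have coordinates $T_k(u_k,z_k)$. Conditioning on $Z$, as in Mesiar, Sheikhi and Komorníková (2019), gives
$$C_{X+Z}(u)=E\,C(T(u,Z)),\qquad E\,T_k(t,Z_k)=t.\tag{2.1}$$
For $0<t<1$ we can write $L_k^{-1}(t)=x+z$ with $x\in J(F_k)$ and $z\in J(G_k)$. Hence the continuous function $T_k(t,\cdot)$ is not constant on $J(G_k)$, and
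$$\text{the support of }T_k(t,Z_k)\text{ is an interval with }t\text{ in its interior.}\tag{2.2}$$

Take independent copies $Z^{(n)}$ of $Z$, and put $M_0=u$ and $M_n=T(M_{n-1},Z^{(n)})$. This is a dual chain of the kind introduced by Siegmund (1976). It is a bounded martingale, so it has a limit $M_\infty$.

**Theorem 2.1.** Given $K$ and $F_1,\dots,F_p$, exactly one copula $C$ satisfies $C_{X+Z}=C$. It is
$$C^*(u)=P\big(M_\infty=(1,\dots,1)\mid M_0=u\big).$$

Proof: The function $v_k(t)=\operatorname{Var}T_k(t,Z_k)$ is continuous and positive on $(0,1)$, and $\sum_nEv_k(M_{kn})\le1$. So $M_\infty\in\{0,1\}^p$ a.e. By (2.1), applying the map $C\mapsto C_{X+Z}$ to any copula $n$ times gives $E\,C(M_n)$, which tends to $C^*(u)$. Thus $C^*$ is a copula and is the only possible fixed point. It is a fixed point by dominated convergence. ■

So, for given marginals and kernel, each fixed bandwidth is consistent for exactly one copula. Equation (1.1) says that this copula is the kernel's own. We need two further consequences of the martingale representation. For $p=2$ put
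$$\Delta(s,t)=s+t-2C(s,t)=E\,|\mathrm I(U_1\le s)-\mathrm I(U_2\le t)|.$$

**Lemma 2.2.** Suppose $p=2$ and $C_{X+Z}=C\ne\mathrm{Min}$.

i) $\Delta(s,t)>0$ whenever $0<s<1$.

ii) If $G_1$ has light tails, there is $\kappa>0$ such that $\Delta(s,t)\ge\kappa s$ whenever $s\le1/2$.

Proof: By (2.1), $\Delta(u)=E\Delta(T(u,Z))$. Also $\Delta(s,t)\ge|s-t|$. The set $A=\{s\in[0,1]:\Delta(s,s)=0\}$ is closed. If $s\in A\cap(0,1)$, then $T_1(s,Z_1)\in A$ a.e., so $A$ contains a neighbourhood of $s$ by (2.2). Hence $A\cap(0,1)$ is empty or equals $(0,1)$. The latter means $C=\mathrm{Min}$, and i) follows.

For $0<y\le1/2$ and $0<b<1$ we have $P(T_1(y,Z_1)>b)=G_1(L_1^{-1}(y)-F_1^{-1}(b))$. When $b=3/4$ this is at most $2/3$, by Markov's inequality. So (1.2) gives $q<1$ with
$$P(T_1(y,Z_1)>3/4)\le q\,P(T_1(y,Z_1)>1/2)\quad\forall\,y\le1/2.$$
Start the chain at $(s,t)$ and let $\nu$ be the first $n$ with $M_{1n}>1/2$. Then $P(\nu<\infty)\ge P(M_{1\infty}=1)=s$. Applying the last display at each step gives $P(\nu<\infty,\,M_{1\nu}\le3/4)\ge(1-q)s$. By optional stopping,
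$$\Delta(s,t)\ge(1-q)\,s\min_{[1/2,\,3/4]\times[0,1]}\Delta,$$
and the minimum is positive by i). ■

From now on $L^2$ means $L^2(0,1)$, with norm $\|\cdot\|$.

**Lemma 2.3.** Suppose $p=2$, $Z$ has finite variances and correlation $\rho$, and each $F_k$ has a continuous positive density on $J(F_k)$. If $C_{X+hZ}=C$ for arbitrarily small $h>0$, then $|\operatorname{Corr}(f_1(U_1),f_2(U_2))|\le|\rho|$ for all nonconstant $f_1,f_2\in L^2$.

Proof: We may suppose $EZ=0$. Define $L_k$, $T_k$ and the chain with $hZ$ in place of $Z$, and fix $\eta\in(0,1/2)$. For small $h$ and $t\in[\eta,1-\eta]$, the point $\ell=L_k^{-1}(t)$ stays in a compact subset of $J(F_k)$. On that set $F_k'$ is bounded away from zero and $|F_k(\ell-y)-F_k(\ell)|/|y|$ is bounded uniformly in $y$. By dominated convergence,
$$T_k(t,hZ_k)-t=-hF_k'(\ell)Z_k+R,\qquad ER=0,\quad ER^2=o(h^2),$$
uniformly in $t\in[\eta,1-\eta]$. Choose $h$ so that $C_{X+hZ}=C$ and $ER^2\le\eta\operatorname{Var}T_k(t,hZ_k)$ for these $t$.

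Let $M^s_{kn}$ be the $k$th coordinate started at $s$, with the same $Z^{(n)}$ used for all $s$. Let $\nu$ be its exit time from $[\eta,1-\eta]$. The remainders $R$ up to time $\nu$ are martingale differences, and their sum has second moment at most $\eta$. Also
$$E(M^s_{k\infty}-M^s_{k\nu})^2=E\,M^s_{k\nu}(1-M^s_{k\nu})\le\eta.$$
So $M^s_{k\infty}-s$ lies within $2\sqrt\eta$, in root mean square, of the linear space $\mathcal S_k$ of mean square convergent sums $\sum_n\xi_nZ_k^{(n)}$ with predictable $\xi_n$. By the Cauchy–Schwarz inequality, elements of $\mathcal S_1$ and $\mathcal S_2$ have absolute correlation at most $|\rho|$.

Theorem 2.1 gives $EM^s_{1\infty}M^t_{2\infty}=C(s,t)$. Since $T_k$ is monotone in its first argument, $EM^s_{k\infty}M^t_{k\infty}=\mathrm{Min}(s,t)$. Thus the variables $M^s_{k\infty}$ have the same covariances as the indicators $\mathrm I(U_k\le s)$. Letting $\eta\to0$ proves the claim for step functions, and these are dense in $L^2$. ■

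## 3. MONOTONE CORRELATION

We first record the classical argument behind Pólya's theorem.

**Lemma 3.1.** Let $Y$ and $Y'$ be independent and identically distributed centered vectors with finite variances. Suppose the vector with coordinates $a_kY_k+b_kY_k'$ is distributed as $Y$, where $a_k,b_k>0$ and $a_k^2+b_k^2=1$. Then $Y$ is normal.

Proof: By iteration, $Y$ is distributed as $\sum_{i\le2^n}\Lambda_{ni}Y^{(i)}$, where the $Y^{(i)}$ are independent copies of $Y$ and the $\Lambda_{ni}$ are diagonal matrices. Their squares sum to the identity and their largest entry tends to zero. So Lindeberg's theorem applies. ■

In the rest of this section $p=2$, (1.1) holds and $C\ne\mathrm{Min}$. Thus $U$, $V$ and $W$ all have distribution $C$. "Increasing" and "decreasing" are meant in the weak sense. Define
$$r=\sup\operatorname{Corr}(f_1(U_1),f_2(U_2)),$$
the supremum being over nonconstant increasing $f_1,f_2\in L^2$. This is the concordant form of the monotone correlation of Kimeldorf and Sampson (1978). We suppose that $r>0$. Unless $C$ is the product copula, this can be arranged by changing the signs of $X_2$ and $Z_2$ if necessary.

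For a pair $e=(f_1,f_2)\in L^2\times L^2$ define the quadratic form
$$D(e)=r\operatorname{Var}f_1(U_1)+r\operatorname{Var}f_2(U_2)-2\operatorname{Cov}(f_1(U_1),f_2(U_2)),$$
and let $D(e,e')$ be the associated symmetric bilinear form. For increasing pairs $e$ and $e'$,
$$D(e)\ge r\,(\operatorname{sd}f_1(U_1)-\operatorname{sd}f_2(U_2))^2,\tag{3.1}$$
$$D(e,e')\ge-\sqrt{D(e)D(e')}.\tag{3.2}$$
The first inequality comes from the definition of $r$. The second holds because $D(e+te')\ge0$ for all $t\ge0$.

For $u,v\in(0,1)^2$ let $e_u$ be the pair with components $f_k(m_k(u_k,\cdot))$, and let $e^v$ be the pair with components $f_k(m_k(\cdot,v_k))$. Compute $D(e)$ with $W$ in place of $U$, and condition on $U$ or on $V$. The law of total covariance gives
$$D(e)=E\,D(e_U)+D(Ee^V)=E\,D(e^V)+D(Ee_U).\tag{3.3}$$
If $e$ is increasing, so are all the pairs in (3.3), and all four terms are nonnegative.

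This decomposition expresses the tensorization of monotone correlation, which is due to Etesami and Gohari (2015). What we need is its case of equality. The general idea of obtaining normality from such a case of equality appears in Lieb (1990).

**Lemma 3.2.** If the supremum $r$ is attained, then $X$ and $Z$ are normal with proportional covariance matrices.

Proof: Call $e=(f_1,f_2)$ *extremal* if it is increasing, its components have mean 0 and variance 1, and $D(e)=0$. Let $e$ be extremal. If $r=1$, then $f_1(U_1)=f_2(U_2)$ a.e., and a level set contradicts Lemma 2.2 i). So $r<1$.

*Step 1: weighted averages.* All terms in (3.3) vanish. Let $U'$ be an independent copy of $U$. By (3.2), $D(e_U,e_{U'})\ge0$ a.e. Its mean is $D(Ee_U)=0$, so it vanishes a.e. The same argument applies to $V$. Hence
$$D(E[w(U)e_U])=D(E[w(V)e^V])=0\quad\forall\,w\in L^2(C).\tag{3.4}$$
Let $A_kw\in L^2$ be the $k$th component of $E[w(U)e_U]$, minus its mean. For $w\ge0$ this pair is increasing, so (3.1) and (3.4) give $\|A_1w\|=\|A_2w\|$. By polarization and linearity,
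$$\langle A_1w,A_1w'\rangle=\langle A_2w,A_2w'\rangle\quad\forall\,w,w'\in L^2(C).\tag{3.5}$$

*Step 2: additivity.* Fix $w$ with $Ew(U)=0$. Put $g_k=A_kw$ and
$$\phi_k(u)=\int_0^1f_k(m_k(u,v))g_k(v)\,dv.$$
Then $E[w'(U)\phi_k(U_k)]=\langle A_kw',A_kw\rangle$ for every $w'$. By (3.5), $\phi_1(U_1)=\phi_2(U_2)$ a.e. So the pair $\phi=(\phi_1,\phi_2)$ satisfies
$$D(\phi)=2(r-1)\operatorname{Var}\phi_1(U_1).$$
Now let $w^*(V)=|g_1(V_1)|+|g_2(V_2)|$ and $e^*=E[w^*(V)e^V]$. The $k$th component of $e^*\pm\phi$ is
$$u\mapsto E\big[(w^*(V)\pm g_k(V_k))\,f_k(m_k(u,V_k))\big],$$
which is increasing because the weight is nonnegative. Since $D(e^*)=0$ by (3.4),
$$0\le D(e^*+\phi)+D(e^*-\phi)=2D(\phi).$$
As $r<1$, the $\phi_k$ are constant. Therefore $\|A_kw\|^2=E[w(U)\phi_k(U_k)]=0$. This shows that $f_k(m_k(u,v))$ is orthogonal to every product of a centered function of $u$ and a centered function of $v$. So it equals a.e. the sum of its integral over $v$ and its integral over $u$.

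*Step 3: linearity.* Put $\alpha=f_k\circ L_k$. By Step 2 there are increasing $\beta$ and $\gamma$ with
$$\alpha(x+z)=\beta(x)+\gamma(z)$$
for $F_k\times G_k$-almost all $(x,z)$. By regularity, such points are dense in $J(F_k)\times J(G_k)$. The right-continuous versions therefore satisfy this equation of Pexider on the whole rectangle. For small $t>0$, the increment $\beta(x+t)-\beta(x)=\gamma(z+t)-\gamma(z)$ depends only on $t$. It is additive and monotone in $t$, hence linear. So $\beta$, $\gamma$ and $\alpha$ are affine.

It follows that $S_k=X_k+Z_k$ has finite variance, as do $X_k$ and $Z_k$, and that $f_k(W_k)=S_k^\circ$, where a circle denotes standardization. In particular the extremal pair is unique.

*Step 4: normality.* Write $S_k^\circ=a_kX_k^\circ+b_kZ_k^\circ$, where $a_k,b_k>0$ and $a_k^2+b_k^2=1$. The $k$th component of $Ee^V$, evaluated at $U_k$, is $a_kX_k^\circ$. Since $D(Ee^V)=0$, (3.1) gives $a_1=a_2$, and $a_1^{-1}Ee^V$ is extremal. By uniqueness, $X_k^\circ=f_k(U_k)$. Likewise $Z_k^\circ=f_k(V_k)$. So $X^\circ$, $Z^\circ$ and $S^\circ$ have the same distribution, which is normal by Lemma 3.1. The covariance matrices are proportional because $a_1=a_2$. ■

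**Lemma 3.3.** The supremum $r$ is attained if $C$ is tail independent, or if $F_1$ and $G_1$ have light tails.

Proof: Suppose it is not attained.

*Step 1: escape to a corner.* Take increasing pairs $e_n=(f_{1n},f_{2n})$ with means 0, variances 1 and $D(e_n)\to0$. By Helly's theorem we may suppose that $e_n\to e$ pointwise on $(0,1)$ and weakly in $L^2\times L^2$.

Let $[e_n]_c$ denote truncation of both components at $\pm c$. The pairs $[e_n]_c$ and $e_n-[e_n]_c$ are increasing and bounded in norm. By (3.2), $D(e_n,[e_n]_c)$ and $D(e_n,e_n-[e_n]_c)$ have nonnegative lower limits. Their sum tends to zero, so each does. Since $[e_n]_c\to[e]_c$ in norm, $D(e,[e]_c)=0$, and letting $c\to\infty$ gives $D(e)=0$. Because $r$ is not attained, (3.1) forces $e=0$.

Choose $\epsilon_n\to0$ such that $|f_{kn}|\le\epsilon_n$ on $[\epsilon_n,1-\epsilon_n]$. Let $e_n^\pm$ have components $\mathrm{Max}(\pm f_{kn}-\epsilon_n,0)$. Then $e_n-(e_n^+-e_n^-)\to0$ in norm. The components of $e_n^+$ and $e_n^-$ are nonnegative, are supported at opposite ends of $(0,1)$, and have means tending to zero. So $D(e_n^+,e_n^-)\le o(1)$, and hence $D(e_n^+)+D(e_n^-)\to0$.

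Along a subsequence, one of the two first components has norm at least $1/2$. Replacing $(X,Z)$ by $(-X,-Z)$ if necessary, we may suppose it is that of $e_n^-$. By (3.1), the difference between the norms of the two components of $e_n^-$ tends to zero. After normalizing and renaming, we have pairs $e_n=(f_{1n},f_{2n})$ of nonnegative decreasing functions that vanish on $[\epsilon_n,1)$ and satisfy
$$\|f_{kn}\|=1,\qquad D(e_n)\to0,\qquad Ef_{1n}(U_1)f_{2n}(U_2)\to r.\tag{3.6}$$

*Step 2: tail independence.* For $i\ge0$ put $x_{ki}=2^{-i/2}f_{kn}(2^{-i-1})$. Monotonicity gives $\sum_ix_{ki}^2\le4$, and $x_{ki}=0$ unless $2^{-i}\le2\epsilon_n$. Let $\theta_n=\sup_{t\le2\epsilon_n}C(t,t)/t$. Splitting $(0,1)$ into dyadic intervals,
$$Ef_{1n}(U_1)f_{2n}(U_2)\le\sum_{i,j}x_{1i}x_{2j}\,2^{(i+j)/2}C(2^{-i},2^{-j})\le4\sum_{l=-\infty}^{\infty}\mathrm{Min}\big(2^{-|l|/2},\,\theta_n2^{|l|/2}\big).$$
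If $C$ is tail independent, then $\theta_n\to0$ and the right side tends to zero. This contradicts (3.6).

*Step 3: light tails.* Suppose now that $F_1$ and $G_1$ have light tails. We first show that $r<1$, by the argument used for Cheeger's inequality. Let $s_{kn}(y)\le\epsilon_n$ be the length of $\{f_{kn}^2>y\}$. By Lemma 2.2 ii),
$$E|f_{1n}(U_1)^2-f_{2n}(U_2)^2|=\int_0^\infty\Delta(s_{1n}(y),s_{2n}(y))\,dy\ge\kappa.$$
By the Cauchy–Schwarz inequality the left side is at most $2\sqrt{2-2r}+o(1)$. So $r<1$.

Let $\mu_{kn}(v)$, $\sigma_{kn}(v)$ and $\tau_{kn}(v)$ be the mean, standard deviation and norm of $f_{kn}(m_k(\cdot,v))$. Then $\tau_{kn}$ is decreasing, $\|\tau_{kn}\|=1$ and $0\le\tau_{kn}-\sigma_{kn}\le\mu_{kn}$. Applying (3.1) and (3.3) to $-e_n$ gives
$$E(\sigma_{1n}(V_1)-\sigma_{2n}(V_2))^2\to0.\tag{3.7}$$
Since $\int\mu_{kn}=\int f_{kn}\to0$, it follows that $\tau_{1n}(V_1)-\tau_{2n}(V_2)\to0$ in probability. Along a subsequence $\tau_{kn}\to\tau_k$ pointwise, where $\tau_k\in L^2$ is decreasing and $\tau_1(V_1)=\tau_2(V_2)$ a.e. Because $r<1$, both limits equal one constant $\tau$.

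Fix $z<z+c$ in $J(G_1)$. We have
$$\tau_{1n}(G_1(z))^2=\int_0^\infty T_1(s_{1n}(y),z)\,dy.$$
For large $n$, $L_1^{-1}(\epsilon_n)-z$ lies below the median of $F_1$. So (1.2) gives $\tau_{1n}(G_1(z+c))^2\le q\,\tau_{1n}(G_1(z))^2$ with a fixed $q<1$. Therefore $\tau=0$.

The $\tau_{kn}$ are bounded in $L^2$, so $\int\tau_{kn}\to0$. By Minkowski's inequality, $Ee_n^V\to0$ in norm. Exchanging the roles of $X$ and $Z$ and taking a further subsequence, $E(e_n)_U\to0$ in norm as well. That is, $\|\mu_{kn}\|\to0$. Now (3.7) shows that $\tau_{1n}(V_1)-\tau_{2n}(V_2)\to0$ in mean square. These variables have second moments 1 and means tending to zero, so their correlation tends to 1. This contradicts $r<1$. ■

## 4. CONSISTENCY FOR EVERY BANDWIDTH

We return to an arbitrary $p\ge2$ and consider three conditions.

(A) The copula of $Z$ is tail independent.

(B) All $F_k$ and $G_k$ have light tails.

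(C) $Z$ has finite variances, and each $F_k$ has a continuous positive density on $J(F_k)$.

Condition (A) concerns the kernel alone. We can now prove the main result.

**Theorem 4.1.** Suppose the marginals of $X$ and $Z$ are regular and no two coordinates of $Z$ are perfectly dependent. Under (A) or (B), statements i)–iv) below are equivalent. Under (C), statements ii)–iv) are equivalent.

i) $X$, $Z$ and $X+Z$ have the same copula.

ii) $C_{X+hZ}=C$ for every $h>0$.

iii) $\tilde C_n\Rightarrow C$ a.e. for every sequence of bandwidths.

iv) The indices $1,\dots,p$ can be partitioned so that the corresponding blocks of $X$ are mutually independent, as are those of $Z$, and on each block with more than one index $X$ and $Z$ are normal with proportional covariance matrices.

Proof: By Lemma 1.1, ii) and iii) are equivalent and imply i). If iv) holds, adding $hZ$ preserves the independence of the blocks and the copula of each, so ii) holds. It remains to derive iv), from i) under (A) or (B) and from ii) under (C).

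Let $U_j$ and $U_k$ be dependent. Under (A) or (B), choose the sign of the $k$th coordinate so that this pair has $r>0$. Then $r$ is attained, by Lemma 3.3. Under (C), Lemma 2.3 shows that $\rho=\operatorname{Corr}(Z_j,Z_k)\ne0$, and we choose the sign so that $\rho>0$. Then $r\le\rho$, and since $C=C_Z$ the pair $(G_j^{-1},G_k^{-1})$ attains $r$. In every case, Lemma 3.2 shows that $(X_j,X_k)$ and $(Z_j,Z_k)$ are normal with proportional covariance matrices.

Join two indices by an edge if the corresponding coordinates are dependent. Let $N$ be the set of indices that are not isolated in this graph. The standardized subvectors $X_N^\circ$, $Z_N^\circ$ and $(X+Z)_N^\circ$ have standard normal marginals and the same copula, hence the same distribution. Also $(X_k+Z_k)^\circ=a_kX_k^\circ+b_kZ_k^\circ$ with $a_k^2+b_k^2=1$. By Lemma 3.1 the subvectors are normal. The connected components of $N$ are uncorrelated, hence independent. On each component $a_k$ is constant, so the covariance matrices are proportional there.

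It remains to prove that an isolated coordinate is independent of all the others jointly. Suppose not. Choose a smallest set of indices containing an isolated index whose coordinate is not independent of the rest of the set. Label the set $1,\dots,d$, with that index first. Then $d\ge3$.

*Case 1: the indices $2,\dots,d$ all lie in $N$.* Let $Y=(X_2^\circ,\dots,X_d^\circ)$ and $Y'=(Z_2^\circ,\dots,Z_d^\circ)$. With coordinatewise products, the vectors $(U_1,Y)$, $(V_1,Y')$ and $(W_1,aY+bY')$ have the same distribution. For a multi-index $n$ put
$$\phi_n(U_1)=E(Y^n\mid U_1)-EY^n.$$
This vanishes for $|n|\le1$. Let $|n|\ge2$ and suppose it vanishes in all lower degrees. Expand $(aY+bY')^n$ and condition on $(U_1,V_1)$. The mixed terms become constants, so
$$\|\phi_n\|^2=E\big[\phi_n(W_1)\,(a^n\phi_n(U_1)+b^n\phi_n(V_1))\big]\le(a^{2n}+b^{2n})^{1/2}\|\phi_n\|^2.$$
Since $a^{2n}+b^{2n}<\prod_k(a_k^2+b_k^2)^{n_k}=1$, we get $\phi_n=0$. A normal distribution is determined by its moments, so $Y$ is independent of $U_1$. This is a contradiction.

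*Case 2: another index, say 2, is isolated.* Write $U''=(U_3,\dots,U_d)$. By minimality, each of $U_1$ and $U_2$ is independent of $U''$. For $u=(u_3,\dots,u_d)\in[0,1]^{d-2}$ define
$$\Gamma_u(f_1,f_2)=\operatorname{Cov}\big(f_1(U_1),\,f_2(U_2)\,\mathrm I(U''\le u)\big).$$
Adding constants to $f_1$ or $f_2$ does not change this form. Since $U_1$ and $U_2$ are independent, it is given on centered functions by the kernel $P(U''\le u\mid U_1=s,U_2=t)$. So it is Hilbert–Schmidt, and its operator norm $B(u)$ is attained and is continuous in $u$.

By assumption $B^*=\max B>0$. By minimality, $B(u)=0$ when $u_3$ is 0 or 1. Among the maximizers of $B$ choose $u$ with the largest $u_3$. Choose centered $f_1,f_2$ of norm 1 with $\Gamma_u(f_1,f_2)=B^*$. Let $\mu_k(v)$ and $\sigma_k(v)$ be the mean and standard deviation of $f_k(m_k(\cdot,v))$, so that $\|\mu_k\|^2+\|\sigma_k\|^2=1$.

Let $T'$ be defined like $T$ with $X$ and $Z$ exchanged, and restrict both maps to the indices $3,\dots,d$. Computing $\Gamma_u$ with $W$ and conditioning on $V$ gives
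$$B^*=E\,\Gamma_{T(u,Z)}\big(f_1(m_1(\cdot,V_1)),f_2(m_2(\cdot,V_2))\big)+E\big[\mu_1(V_1)f_2(W_2)\,\mathrm I(W''\le u)\big].$$
In the last term $U_2$ is independent of $(U'',V)$, so $f_2(W_2)$ may be replaced by $\mu_2(V_2)$. That term then equals $E\,\Gamma_{T'(u,X)}(\mu_1,\mu_2)$. Hence
$$B^*\le E\big[B(T(u,Z))\,\sigma_1(V_1)\sigma_2(V_2)\big]+\|\mu_1\|\,\|\mu_2\|\,E\,B(T'(u,X)).$$
By the Cauchy–Schwarz inequality, $E\sigma_1(V_1)\sigma_2(V_2)+\|\mu_1\|\|\mu_2\|\le1$, and the last display forces equality. Thus $\sigma_1(V_1)=\sigma_2(V_2)$ a.e. By independence both equal a constant $\sigma$, and so
$$B^*\le\sigma^2E\,B(T(u,Z))+(1-\sigma^2)\,E\,B(T'(u,X)).$$
By (2.2), both $T_3(u_3,Z_3)$ and $T_3'(u_3,X_3)$ exceed $u_3$ with positive probability. So both expectations are less than $B^*$, a contradiction. ■

Taking $K=H$ gives a form of Pólya's theorem for copulas.

**Corollary 4.2.** Let $X$ be bivariate with regular marginals, and let its coordinates be neither independent nor perfectly dependent. Suppose that its copula is tail independent or that one marginal has light tails. If the sum of two independent copies of $X$ has the same copula as $X$, then $X$ is normal.

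Proof: Apply Lemmas 3.3 and 3.2, after relabelling the coordinates and changing a sign if necessary. ■

One might hope to remove the smoothing bias by giving the kernel the true copula. The next result describes what happens.

**Corollary 4.3.** In the setting of Theorem 4.1, suppose that (A) or (B) holds, that $C_Z=C$, and that iv) fails. Then $\tilde C_n\Rightarrow C$ a.e. if and only if $\mathrm{Min}(h_n,1/h_n)\to0$.

Proof: Theorem 4.1, applied to $hZ$, shows that $C_{X+hZ}\ne C$ for $0<h<\infty$. Now use Lemma 1.1. ■

For example, let $C$ be any copula with a bounded density other than the product copula, such as a Frank copula. It is tail independent, and iv) fails because the copula of a correlated normal pair has no bounded density. So a kernel with copula $C$ gives an inconsistent estimator at every fixed bandwidth, however the regular marginals of $H$ and $K$ are chosen.

## 5. THE ROLE OF THE ASSUMPTIONS

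Finite variances are enough in Pólya's theorem. We now show that no finite number of moments is enough in Corollary 4.2. In particular, i) does not imply iv) under (C).

**Theorem 5.1.** Let $a>0$, $0<\lambda<1$ and $F_1(x)=F_2(x)=1-x^{-a}$ for $x\ge1$. There is a bivariate $X$ with these marginals and with upper tail dependence coefficient $\lambda$ such that $C_{X+Z}=C_X$, where $Z$ is an independent copy of $X$.

Proof: For a copula $C$ let $\Psi C$ be the resulting copula of $X+Z$. The map $\Psi$ is continuous in the supremum norm by (1.3). Put $\delta_C(t)=P(U_1>1-t,\,U_2>1-t)$.

For large $x$ let $y=x^{-a}$ and $t=1-L_1(x)$. The event $A_k=\{\mathrm{Max}(X_k,Z_k)>x\}$ has probability $2y-y^2$ and implies $X_k+Z_k>x$. Conversely, if $X_k+Z_k>x$, then both summands exceed $x^{3/4}$ or one exceeds $x-x^{3/4}$. So $t=2y+O(y^{1+\theta})$, where $\theta=\mathrm{Min}(1/2,1/(4a))$. Also $P(A_1\cap A_2)=2\delta_C(y)+O(y^2)$, uniformly in $C$.

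Hence there are $b>0$, $q<1$ and $t_0\in(0,1)$, not depending on $C$, such that for $t\le t_0$
$$|\delta_{\Psi C}(t)-\lambda t|\le2|\delta_C(y)-\lambda y|+bt^{1+\theta},\qquad2y^{1+\theta}\le qt^{1+\theta}.$$
Let $c=\mathrm{Max}(b/(1-q),t_0^{-\theta})$. Consider the set of copulas satisfying $|\delta_C(t)-\lambda t|\le ct^{1+\theta}$ for all $t\in[0,1]$. This bound is automatic for $t\ge t_0$, so $\Psi$ maps the set into itself. The set is convex and compact, and it contains $\lambda\,\mathrm{Min}(u_1,u_2)+(1-\lambda)u_1u_2$. By Schauder's theorem it contains a fixed point of $\Psi$. For this copula $\delta_C(t)/t\to\lambda$. ■

Regularity cannot be weakened to continuity, even for bounded vectors.

**Example 5.2.** Let $\xi_i$ and $\xi_i'$, $i\ge1$, be independent vectors in $\{0,1\}^2$, each consisting of two fair bits with correlation $\rho\in(0,1)$. Put $X=2\sum4^{-i}\xi_i$ and $Z=\sum4^{-i}\xi_i'$. Their marginals are continuous. Their common copula is the distribution of $\sum2^{-i}\xi_i$, which is self-similar in the sense of Fredricks, Nelsen and Rodríguez-Lallena (2005). Addition interleaves the binary digits of $X$ and $Z$, so $X+Z$ has this copula too. A corner square of side $2^{-n}$ has mass at most $((1+\rho)/4)^n=o(2^{-n})$. Thus (A) and i) hold, while iv) fails.

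Finally, if $X$ and $Z$ are spherical Cauchy vectors, then ii) holds and iv) fails. So some condition such as (A), (B) or (C) is needed. We have not determined all solutions of ii) when the three conditions fail together.
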